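# A Short Proof of the Regret Bounds for Parametric Markdown Pricing

Claude

*Autonomous unpublished manuscript*

A seller who may only lower her price can never undo an experiment. Jia, Li and Ravi determined the cost of this restriction in terms of the *dimension* $d$ and *sensitivity* $s$ of the demand family. For $s=2$, the optimal regret is $\Theta(\log^2T)$ when $d=0$ and $\tilde\Theta(T^{d/(d+1)})$ when $1\le d<\infty$. For unimodal families of infinite dimension it is $\tilde\Theta(T^{(2s+1)/(3s+1)})$.

We give a short, self-contained proof of this classification. One pricing formula and one estimate cover every finite dimension. One elementary lemma yields all three lower bounds. The same arguments show that the optimal exponent is $2d/(2d+s)$ for all finite $d\ge1$ and $s\ge2$.

*Key words:* markdown pricing, demand learning, multi-armed bandits, minimax regret

## 1. Introduction

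In markdown pricing, the two ways of missing the optimal price have different costs. A price that is too high can be corrected in the next round, while a price that is too low is paid for until the horizon ends. The seller must therefore learn the demand curve while approaching its optimum from above.

The paper *Markdown Pricing Under Unknown Parametric Demand Models* by Jia, Li and Ravi, henceforth JLR, quantifies this difficulty. Its main result, summarized in its Table 1, consists of matching upper and lower bounds in three regimes (its Theorems 2–7).

The upper bounds in JLR use one policy for $d=0$ and another for $d\ge1$. The second tests a grid of prices in each phase, branches on three possible events, and takes its phase lengths from a linear program. So we ask:

*Q1) Can one policy and one estimate handle every finite dimension?*

The lower bounds convert a policy into a classifier and invoke a generalization of the Wald–Wolfowitz theorem on sequential tests. So we also ask:

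*Q2) Can the lower bounds be proved without sequential testing?*

Both answers are yes. Our only outside tools are Hoeffding's inequality and textbook properties of relative entropy.

### 1.1. Our Contributions

1. **One Policy for All Finite Dimensions:** In phase $j$ we charge the largest plausible optimal price minus $jh$. This drift separates consecutive prices by $h$, so the last $d+1$ phases already identify the parameter. It also limits overshooting to $O(h\log T)$. The inner grid, the three events, the exploitation stage and the linear program all disappear.

2. **One Lemma for All Lower Bounds:** We splice two demand curves at a threshold price and compare probabilities at a fixed round. No stopping time is needed. For $d=\infty$, ordinary bump functions replace the concatenated S-shaped and bow-shaped gadgets.

3. **The Exact Effect of Sensitivity:** For finite $d\ge1$ we obtain $\tilde\Theta(T^{2d/(2d+s)})$ for every $s\ge2$. The lower bound in JLR covers $s=2$.

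Our upper bounds concern the achievable regret; we do not reanalyze JLR's policy for $d\ge1$. Three details of the printed statements in JLR are false as written, and we prove the forms that their own derivations use:

- The general exponent in their Theorem 4 has a stray term (see Section 5.1).
- Their Theorem 6 omits a logarithmic factor that appears in their Proposition 5 and Table 1 (see Section 6.3).
- For $s>2$, their Theorem 6 needs a condition below the peak, which their Lemma 3 uses implicitly. We assume a weaker one, and show that it cannot simply be dropped (see Sections 2.3 and 6.3).

Section 2 sets up the model. Section 3 states the results and proves the lemma. Sections 4, 5 and 6 treat the three regimes.

### 1.2. Previous Work

**Dynamic Pricing:** Without the markdown constraint, Broder and Rusmevichientong (2012) obtained regret of order $\log T$ for well-separated families and $\sqrt T$ for general parametric ones. Perturbing myopic prices to keep them dispersed is a familiar device in that setting (den Boer and Zwart 2014, Keskin and Zeevi 2014). Our drift is a one-directional version of it.

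The closest work is JLR and its other versions (Jia et al. 2022, 2023). The 2023 version treats finite $d$ and retains the two separate policies. We take several ideas from JLR:

- geometric phases, and pricing at the largest plausible optimum;
- balancing price spacing against overshooting;
- alternatives at distance $\sqrt{\log T/n}$ for $d=0$;
- curves that agree to order $d$ at the top price for $d\ge1$.

**Multi-armed Bandits (MAB):** Jia et al. (2021) and Chen (2021) proved the $\tilde\Theta(T^{3/4})$ bound for unimodal Lipschitz rewards under monotone actions. Algorithm 2 below is their policy, which JLR also use. Salem et al. (2021) study monotone actions under convexity.

Chen's lower bound measures relative entropy up to the time a threshold is crossed, and Lemma 1 is a fixed-time form of that idea. The entropy inequality we use is the one advocated by Garivier et al. (2019). Bump instances come from Kleinberg (2005), and averaging over the location of the best arm goes back to Auer et al. (2002).

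## 2. Model and Assumptions

Prices lie in $[p_{\min},1]$, where $0\le p_{\min}<1$. A *markdown policy* $\pi$ adaptively chooses prices $x_1\ge\dots\ge x_T$. At price $x$ it observes an independent random demand with mean $D(x)\in[0,1]$. Let $R(x)=xD(x)$ be the revenue, $x^*$ its largest maximizer, and $\ell(x)=R(x^*)-R(x)\in[0,1]$ the *loss*. Then
$$\mathrm{Reg}(\pi,D)=\mathbb E\sum_{t=1}^T\ell(x_t),\qquad \mathrm{Reg}(\pi,\mathcal F)=\sup_{D\in\mathcal F}\mathrm{Reg}(\pi,D).$$
Subscripts, as in $R_F$, $\ell_F$ and $\mathbb P_F$, indicate the demand function. Throughout, $T$ is sufficiently large and constants do not depend on it.

### 2.1. Assumptions

Following JLR, a parametric family $\{D(\cdot\,;\theta):\theta\in\Theta\}$ satisfies the following.

- **(A1)** $\Theta$ is a compact subset of a Euclidean space.
- **(A2)** $D$ is twice continuously differentiable.
- **(A3)** $x^*(\theta)$ is continuously differentiable. Our upper bounds use only that it is Lipschitz.
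- **(A4)** $R'(x^*)=0$.
- **(A5)** The random demands have uniformly bounded subgaussian norm.

By (A5) and Hoeffding's inequality (Vershynin 2018, Section 2.6), there is a constant $\sigma$ such that the average $\bar D$ of $n$ fresh demands at a price $x$ satisfies
$$\mathbb P\big[|\bar D-D(x)|>w(n)\big]\le 2T^{-2},\qquad w(n):=\sigma\sqrt{\frac{\log T}{n}}.\tag{1}$$
By conditioning, this also holds when $x$ depends on earlier rounds.

### 2.2. Dimension of a Family

**Definition 1 (Dimension).** The *dimension* is the least $d\ge0$ for which there is a constant $C$ with
$$\|\theta-\theta'\|\le Ch^{-d}\max_{0\le i\le d}|D(y_i;\theta)-D(y_i;\theta')|\tag{2}$$
for all $\theta,\theta'\in\Theta$, all $h\in(0,1]$, and all prices $y_0,\dots,y_d$ pairwise at least $h$ apart. It is infinite if there is no such $d$. When $d=0$ we also allow $h=0$ and read $h^{-d}$ as $1$.

JLR use the Euclidean norm on the right, and require the inequality only when that norm is below a constant. The two definitions are equivalent, since $\Theta$ is bounded and $h^{-d}\ge1$.

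### 2.3. Sensitivity of a Family

**Definition 2 (Sensitivity).** For $s\ge2$, a family is *$s$-sensitive* if, for some constant $C$, every member satisfies
$$\ell(x)\le C|x-x^*|^s\quad\text{for all prices }x.\tag{3}$$

By Taylor's theorem, (A1), (A2) and (A4) give (3) with $s=2$.

A revenue function is *unimodal* if it is non-decreasing up to $x^*$ and non-increasing afterwards. Flat stretches are allowed, as in JLR, who count bump curves as unimodal. Let $\mathcal F_s^U$ be the class of unimodal revenue functions that satisfy, with a fixed constant $C$, both (3) and
$$\ell(x-h)\le C\big(\ell(x)+h^s\big)\quad\text{for all prices }x-h<x.\tag{4}$$

Condition (4) excludes cliffs, and is used only in the infinite-dimensional regime. For $x\ge x^*-h$ it follows from unimodality and (3), up to the constant: either $\ell(x-h)\le\ell(x)$, or $x-h$ is within $2h$ of $x^*$. For $x<x^*-h$ it holds in each of the following cases.

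- **$s=2$ and $|R''|\le M$.** Then $\ell(x-h)\le2\ell(x)-\ell(x+h)+Mh^2\le2\ell(x)+Mh^2$. So for $s=2$, condition (4) adds nothing to the standing assumptions.
- **$\ell(x)\ge c(x^*-x)^s$ for $x<x^*$.** Then (3) gives $\ell(x-h)\le2^sC(\ell(x)/c+h^s)$. Lemma 3 of JLR relies on this growth. By unimodality, it suffices to assume it within a fixed distance of $x^*$.

## 3. Policies and Results

The following policy serves every finite dimension.

> **Algorithm 1: Drifting Myopic Policy $\mathrm{DM}_h$.**
>
> For $j=0,1,\dots,J:=\lfloor\log_2T\rfloor$:
>
> 1. Let $\Theta_j=\{\theta\in\Theta:|D(p_i;\theta)-\bar D_i|\le w(2^i)\text{ for all }i<j\}$.
> 2. Let $U_j=\max\{x^*(\theta):\theta\in\Theta_j\}$, or $U_j=p_{\min}$ if $\Theta_j$ is empty.
> 3. Charge $p_j=\max\{U_j-jh,\ p_{\min}\}$ for $2^j$ rounds, or until the horizon ends. Let $\bar D_j$ be the average demand.

The sets $\Theta_j$ shrink, so this is a markdown policy. For $h=0$ it is essentially the Cautious Myopic policy of JLR.

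Theorems 1–6 below correspond, in order, to Theorems 2–7 of JLR. The lower bounds use Bernoulli demands, which satisfy (A5).

### 3.1. Zero-Dimensional Families

**Theorem 1 (Upper Bound, $d=0$).** *On any zero-dimensional $s$-sensitive family, $\mathrm{DM}_0$ has regret $O(\log^2T)$ if $s=2$, and $O(\log T)$ if $s>2$.*

**Theorem 2 (Lower Bound, $d=0$).** *The family $D(x;\theta)=1-\theta x$, with $x,\theta\in[\frac12,1]$, is zero-dimensional. Every markdown policy has regret $\Omega(\log^2T)$ on it.*

### 3.2. Finite-Dimensional Families

**Theorem 3 (Upper Bound, $1\le d<\infty$).** *On any $d$-dimensional $s$-sensitive family, $\mathrm{DM}_h$ with $h=T^{-1/(2d+s)}$ has regret $O(T^{2d/(2d+s)}\log^sT)$. For $s=2$ this is $O(T^{d/(d+1)}\log^2T)$.*

**Theorem 4 (Lower Bound, $1\le d<\infty$).** *For all $d\ge1$ and $s\ge2$, there is a $d$-dimensional $s$-sensitive family on which every markdown policy has regret $\Omega(T^{2d/(2d+s)})$. For $s=2$ the bound is $\Omega(T^{d/(d+1)})$, and the demand functions can be taken to be decreasing polynomials of degree at most $d$ on $[0,1]$.*

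### 3.3. Infinite-Dimensional Families

> **Algorithm 2: Uniform Elimination Policy $\mathrm{UE}_{m,n}$** (Jia et al. 2021, Chen 2021).
>
> For $i=0,1,\dots,m$:
>
> 1. Charge $p_i=1-i(1-p_{\min})/m$ for $n$ rounds. Let $\bar R_i$ be the average revenue.
> 2. If $i=m$, or if $\bar R_i<\bar R_k-2w(n)$ for some $k<i$, halt and keep $p_i$ until the horizon ends.

**Theorem 5 (Upper Bound, $d=\infty$).** *For every $s\ge2$ and suitable $m,n$,*
$$\mathrm{Reg}(\mathrm{UE}_{m,n},\mathcal F_s^U)=O\big(T^{\frac{2s+1}{3s+1}}(\log T)^{\frac{s}{3s+1}}\big).$$

**Theorem 6 (Lower Bound, $d=\infty$).** *For every $s\ge2$ and horizon $T$, there is an infinite-dimensional subfamily of $\mathcal F_s^U$ satisfying (A1)–(A4), with constants depending only on $s$, on which every markdown policy has regret $\Omega(T^{(2s+1)/(3s+1)})$.*

### 3.4. A Key Tool for Lower Bounds

Write $\mathrm{kl}(p,q)$ for the relative entropy between Bernoulli distributions with means $p$ and $q$. We use the elementary bounds
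$$p\log(1/q)-\log2\ \le\ \mathrm{kl}(p,q)\ \le\ \frac{(p-q)^2}{q(1-q)}.\tag{5}$$
For Bernoulli demands with mean functions $F$ and $H$, any policy, and any event $A$ determined by the first $n$ rounds,
$$\mathrm{kl}\big(\mathbb P_F[A],\mathbb P_H[A]\big)\le\mathbb E_F\sum_{t=1}^n\mathrm{kl}\big(F(x_t),H(x_t)\big).\tag{6}$$
Indeed, by the chain rule the right side is the relative entropy between the two laws of the history. Passing to the indicator of $A$ cannot increase it (see Garivier et al. 2019, Section 2).

The next lemma says that a good policy must wait above a threshold until it has ruled out any curve under which crossing is costly.

**Lemma 1 (Waiting).** *Let $F,G$ be Bernoulli demand functions with $G(1-G)\ge v>0$. Suppose $\ell_G(x)\ge\gamma$ for all $x\le a$. For a markdown policy $\pi$ and a round $n\le T/2$, set*
$$I=\frac1v\,\mathbb E_F\sum_{t=1}^n\big(F(x_t)-G(x_t)\big)^2\,\mathbf 1\{x_t>a\}.$$
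*Then at least one of the following holds:*
$$\text{(i)}\ \ \mathbb P_F[x_n>a]\ge\tfrac12,\qquad\qquad\text{(ii)}\ \ \mathrm{Reg}(\pi,G)\ge\tfrac18\gamma Te^{-2I}.$$

*Proof.* Suppose (i) fails, so that $p:=\mathbb P_F[x_n\le a]>\frac12$. Let $H$ equal $G$ at prices above $a$, and $F$ elsewhere. A history with $x_n>a$ uses only prices above $a$ in its first $n$ rounds, so it is equally likely under $G$ and $H$. Hence
$$q:=\mathbb P_G[x_n\le a]=\mathbb P_H[x_n\le a].$$
By (5) and (6), $\frac12\log(1/q)-\log2\le\mathrm{kl}(p,q)\le I$, so $q\ge e^{-2I}/4$. Under $G$, the event $x_n\le a$ forces a loss of at least $\gamma$ in each of the last $T-n\ge T/2$ rounds. This gives (ii). ∎

## 4. Zero-Dimensional Families

### 4.1. Upper Bound

The analysis is no harder for general $d$, so we carry it out once. Theorem 1 is the case $d=h=0$.

**Proposition 1.** *Let $\mathcal F$ be $d$-dimensional and $s$-sensitive, and let $h\in(0,1]$, or $h=d=0$. Put $L=\log T$ if $s=2$, and $L=1$ if $s>2$. Then*
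$$\mathrm{Reg}(\mathrm{DM}_h,\mathcal F)=O\big(Lh^{-2d}\log T+T(h\log T)^s\big).$$

*Proof.* Let $\theta^*$ be the true parameter and $x^*=x^*(\theta^*)$. By (1), $\theta^*$ lies in every $\Theta_j$ except with probability at most $2J/T^2$. The exceptional event contributes $O(1)$ to the regret, so assume it does not occur.

Let $N=Kh^{-2d}\log T$, where $K\ge2^d$ is a large constant. We claim that, for every $j$,
$$-jh\ \le\ p_j-x^*\ \le\ \sqrt{N/2^j}.\tag{7}$$

The left inequality holds because $U_j\ge x^*$. The right one is trivial if $j\le d$ or $p_j=p_{\min}$. Otherwise $p_i=U_i-ih$ for all $i\le j$. Since the $U_i$ are non-increasing, the $d+1$ prices $p_{j-d-1},\dots,p_{j-1}$ are pairwise at least $h$ apart. At each of them, the mean demands under any $\theta\in\Theta_j$ and under $\theta^*$ differ by at most $2w(2^{j-d-1})$. By (2) and (A3),
$$x^*(\theta)-x^*\le O\big(h^{-d}w(2^{j-d-1})\big)\le\sqrt{N/2^j}$$
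when $K$ is large enough. Maximizing over $\theta\in\Theta_j$ and using $p_j\le U_j$ proves (7).

By (3), (7) and $|p_j-x^*|\le1$, the total loss is at most
$$C\sum_{j=0}^J2^j\min\{1,N/2^j\}^{s/2}+CT(Jh)^s.$$
Since $s\ge2$, each term of the sum is at most $N$, so the sum is $O(N\log T)$. If $s>2$, the terms decay geometrically on both sides of $2^j=N$, so the sum is $O(N)$. ∎

### 4.2. Lower Bound

*Proof of Theorem 2.* The family is zero-dimensional because $|\theta-\theta'|\le2|D(x;\theta)-D(x;\theta')|$. Each member has $x^*=1/(2\theta)$ and $\ell(x)=\theta(x-x^*)^2\ge\frac12(x-x^*)^2$.

Let $F$ have parameter $\frac34$, and hence optimal price $\frac23$. For each integer $n\in[T^{1/4},T^{1/2}]$, put
$$\varepsilon_n=\sqrt{\frac{\log T}{216\,n}},$$
and let $G_n$ have parameter $3/(4+12\varepsilon_n)$. Its optimal price is $\frac23+2\varepsilon_n$, its values lie in $[\frac14,\frac34]$, and $|F-G_n|\le\frac94\varepsilon_n$.

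Apply Lemma 1 with $a=\frac23+\varepsilon_n$, $\gamma=\varepsilon_n^2/2$ and $v=\frac3{16}$. Then $I\le27n\varepsilon_n^2=\frac18\log T$.

If (ii) holds for some $n$, the regret under $G_n$ is at least $\varepsilon_n^2T^{3/4}/16=\Omega(T^{1/4})$, which is more than we need. Otherwise (i) holds for every such $n$, and
$$\mathrm{Reg}(\pi,F)\ge\sum_n\frac{\varepsilon_n^2}{4}=\frac{\log T}{864}\sum_{T^{1/4}\le n\le T^{1/2}}\frac1n=\Omega(\log^2T).\qquad∎$$

## 5. Finite-Dimensional Families

### 5.1. Upper Bound

*Proof of Theorem 3.* For $h=T^{-1/(2d+s)}$ we have $h^{-2d}=Th^s=T^{2d/(2d+s)}$. Apply Proposition 1. ∎

**Remark.** JLR state their bound for a policy with $m$ phases. Put $S=\sum_{i=0}^{m-1}(s/2)^i$, so that $(s/2)^m=1+(s/2-1)S$. Their linear program gives the exponent
$$\frac{1+Sd}{1+S(d+s/2)},$$
which for $s=2$ is the value computed in their Section 5.1. This exceeds $2d/(2d+s)$, so Theorem 3 implies that rate for every $m$.

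The exponent printed in their Theorem 4 has an extra $1$ in the denominator, which makes it a weighted average of $\frac12$ and $2d/(2d+s)$. If $s\ge2d$, Theorem 3 gives the printed rate as well. If $s<2d$, our Theorem 4 shows that no policy attains it.

### 5.2. Lower Bound

*Proof of Theorem 4.* It suffices to find two $C^2$, $s$-sensitive demand functions $F,G$, with values in $(0,1)$, such that
$$c_1(1-x)^d\le F(x)-G(x)\le c_2(1-x)^d,\qquad \ell_G(x)=c_3(1-x)^s,\qquad \ell_F(1)>0\tag{8}$$
for positive constants $c_1,c_2,c_3$. We then use the family $G+\theta(F-G)$ with $\theta\in\{0,1\}$, which satisfies (A1)–(A4).

*Dimension.* Among $d+1\ge2$ prices pairwise $h$ apart, one is at most $1-h$. So (8) gives (2). For $k<d$, the two curves differ by $O(h^d)=o(h^k)$ at all the prices $1,1-h,\dots,1-kh$. So (2) fails with $k$ in place of $d$, and the dimension is exactly $d$.

*Regret.* Let $h=T^{-1/(2d+s)}$. Apply Lemma 1 with $a=1-h$, $\gamma=c_3h^s$ and $n=\lfloor h^{-2d}\rfloor$. By (8), $I=O(nh^{2d})=O(1)$.

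In case (ii), the regret under $G$ is $\Omega(h^sT)$. In case (i), with probability at least $\frac12$ under $F$, the first $n$ prices all exceed $1-h$. By continuity each loses at least $\ell_F(1)/2$, so the regret is $\Omega(n)$. Both bounds are $\Omega(T^{2d/(2d+s)})$.

*The pair for $s=2$.* On $[0,1]$, with $c=2^{-d-2}$, take
$$G(x)=c(2-x),\qquad F(x)=G(x)+\tfrac12(1-x)^d.$$
Then $\ell_G(x)=c(1-x)^2$ and $R_F(\frac12)=\frac74c>c=R_F(1)$, so (8) holds. Since $R_F(0)=0$, the optimum of $F$ is interior, so $F$ is $2$-sensitive.

*The pair for $s>2$.* On $[\frac12,1]$, with $u=2(1-x)$, take
$$R_G=\tfrac14-\tfrac1{16}(1+u^s),\qquad R_F=\tfrac14-\tfrac1{16}(1+u^s)(1-u^d)^s.$$
The demands lie in $[\frac18,\frac12]$. The first part of (8) follows from $u^d\le1-(1-u^d)^s\le su^d$. Also $\ell_G=u^s/16$ and $\ell_F(1)=\frac1{16}$. Finally, $F$ has optimal price $\frac12$ and $\ell_F(x)\le\frac18d^s(2x-1)^s$, so it is $s$-sensitive. ∎

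## 6. Infinite-Dimensional Families

### 6.1. Upper Bound

*Proof of Theorem 5.* Take $m=\lceil(T/\log T)^{1/(3s+1)}\rceil$ and $n=\lceil m^{2s}\log T\rceil$. Then $(m+1)n\le T$ and $w:=w(n)=O(m^{-s})$. By (1), at a cost of $O(1)$ in regret, we may assume that $|\bar R_i-R(p_i)|\le w$ at every price visited.

Let the policy halt at $p_i$, where necessarily $i\ge1$. Either $p_i=p_{\min}$, or $p_i$ earns strictly less than some higher price. In both cases $p_i\le x^*$, by unimodality. Hence $|p_k-x^*|\le1/m$ for some $k\le i-1$.

The policy did not halt at $p_{i-1}$, so $\bar R_{i-1}\ge\bar R_k-2w$. With (3), this gives
$$\ell(p_{i-1})\le\ell(p_k)+4w=O(m^{-s}).$$
By (4), $\ell(p_i)=O(m^{-s})$ as well. The regret is therefore $O(mn+Tm^{-s})$, which is the stated bound. ∎

### 6.2. Lower Bound

*Proof of Theorem 6.* Let $m=\lceil T^{1/(3s+1)}\rceil$ and $h=1/(8m)$. On the price interval $[\frac12,1]$, consider the bumps
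$$R_{b,r}(x)=\frac14+r^s\Big(1-\Big|\frac{x-b}{r}\Big|^s\Big)_+^3,\qquad h\le r\le\tfrac18,\quad \tfrac12+r\le b\le1-r.$$
They are unimodal with $x^*=b$. They are $C^2$ in $(x,b,r)$, with second derivatives $O(r^{s-2})=O(1)$. So (A1)–(A4) hold. The demands lie in $[\frac14,\frac34]$. The dimension is infinite, because some distinct members agree on an interval.

For $z\in[0,1]$ we have $z\le1-(1-z)^3\le3z$. Hence $g^s\le\ell\le3g^s$, where $g(x)=\min\{|x-b|,r\}$. This gives (3). It also gives (4), since $g$ is $1$-Lipschitz.

Let $F$ be the demand function of the wide bump that fills $[\frac12,\frac34]$, and let $n=\lfloor m^{2s+1}\rfloor$. Cut $(\frac34,1]$ into $m$ cells of length $2h$. Under $F$, some cell $(a,a+2h]$ receives at most $n/m\le m^{2s}$ of the first $n$ prices in expectation. Let $G$ be the demand function of the narrow bump that fills this cell.

Above $a$, the functions $F$ and $G$ differ only on this cell, and there by at most $2h^s$. So Lemma 1 applies with $\gamma=h^s$, $v=\frac3{16}$ and
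$$I\le\tfrac{16}3\,m^{2s}(2h^s)^2\le1.$$
In case (ii), the regret under $G$ is $\Omega(h^sT)$. In case (i), the regret under $F$ is at least $8^{-s}n/2$, because every price above $\frac34$ loses $8^{-s}$. Both bounds are $\Omega(T^{(2s+1)/(3s+1)})$. ∎

### 6.3. Remarks on the Statement of the Upper Bound

The proofs are now complete. These remarks justify the two differences between our Theorem 5 and the printed Theorem 6 of JLR.

**Condition (4) cannot be dropped when $s>2$.** Repeat the last proof with the same $F$, with $m=\lceil T^{1/7}\rceil$ and $n=m^5$, and with the cells dividing $(\frac34,\frac78]$. Replace each narrow bump by a step: the revenue is $\frac14$ above the cell and $\frac14-m^{-2}$ below it. Join the two levels by a rescaled copy of a fixed smooth monotone transition.

These curves are unimodal, have bounded second derivatives, and satisfy (3) with $x^*=1$ and $C=8^s$. Again $I=O(1)$, now with $\gamma=m^{-2}$. So the regret is $\Omega(T^{5/7})$, and $\frac57>\frac{2s+1}{3s+1}$. Subtracting $(1-x)^s/T$ from each step makes its optimum unique without affecting the argument.

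**Uniform Elimination does incur the logarithm.** With step $\Delta$ and confidence width $w$, Proposition 5 of JLR bounds the regret by $O(\Delta^{-1}w^{-2}\log T+wT+\Delta^sT)$. Unless the regret is already linear, each term is attained, even with noiseless demand:

- The policy needs $\Omega(\Delta^{-1}w^{-2}\log T)$ rounds to reach the wide bump.
- It passes a bump of height $w$ without halting.
- It never samples a bump of height $\Omega(\Delta^s)$ placed between two grid prices.

Minimizing over $\Delta$ and $w$ gives exactly the order in Theorem 5.

## References

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1):48–77.

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Operations Research* 60(4):965–980.

Chen N (2021) Multi-armed bandit requiring monotone arm sequences. arXiv:2106.03790.

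den Boer AV, Zwart B (2014) Simultaneously learning and optimizing using controlled variance pricing. *Management Science* 60(3):770–783.

Garivier A, Ménard P, Stoltz G (2019) Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research* 44(2):377–399.

Jia S, Li AA, Ravi R (JLR) Markdown pricing under unknown parametric demand models. Manuscript, Carnegie Mellon University.

Jia S, Li A, Ravi R (2021) Markdown pricing under unknown demand. SSRN 3861379.

Jia S, Li A, Ravi R (2022) Dynamic pricing with monotonicity constraint under unknown parametric demand model. *Advances in Neural Information Processing Systems* 35.

Jia S, Li A, Ravi R (2023) Markdown pricing under an unknown parametric demand model. arXiv:2312.15286.

Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* 62(5):1142–1167.

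Kleinberg RD (2005) Nearly tight bounds for the continuum-armed bandit problem. *Advances in Neural Information Processing Systems*, 697–704.

Salem J, Gupta S, Kamble V (2021) Algorithmic challenges in ensuring fairness at the time of decision. arXiv:2103.09287.

Vershynin R (2018) *High-Dimensional Probability: An Introduction with Applications in Data Science* (Cambridge University Press).
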